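# Rate Distortion for Nonlinear Models: When Is Water-Filling Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Liu, Wang and Oh showed that weighted water-filling gives the rate distortion function of linear regression with Gaussian weights. For nonlinear models they proposed a quadratic compression objective, and justified it for one ReLU neuron with Gaussian inputs.

We determine the rate distortion function, up to $o(1)$ nats per weight and $o(1)$ distortion, for every Lipschitz model that reads its Gaussian weights through a bounded number of linear forms per input. The result covers squared error and KL divergence, and the lower bound allows any decoder. The input distribution is arbitrary, subject to a moment bound and to one third-order parameter $\tau$ tending to zero. The optimum is attained by water-filling for the weight importance matrix of a smoothed model. For isotropic inputs on the sphere and i.i.d. weights, the condition on $\tau$ is also necessary. The main tool is a conditional central limit theorem in which neither the random vector nor the direction of projection has to be Gaussian.

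## 1 Introduction

Trained neural networks are often too large for the devices that must store or load them. Pruning and quantization reduce their size, and many such methods minimize a quadratic approximation of the change in the network's output. To judge these methods, one needs to know how few bits any method could use.

Gao et al. (2019) posed this question in the language of rate distortion theory. For a linear model with Gaussian weights, they proved a water-filling lower bound and gave a Gaussian compressor that attains it. Their proof uses the fact that the distortion is a quadratic form in the weight error. For a nonlinear model this holds only approximately, at small distortion. At a fixed number of bits per weight, a compressor might exploit the nonlinearity, for instance by spending no bits where a neuron is inactive. Can this beat every Gaussian compressor?

We show that the answer is governed by a single parameter $\tau$ of the input distribution. With $m$ weights, $\tau=O(m^{-1/4})$ whenever the third moments of linear forms are controlled by their second moments. If $\tau\to0$, Gaussian compressors are asymptotically optimal, whatever the nonlinearity. If $\tau$ stays positive, they can be beaten for a single ReLU neuron.

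The paper proceeds as follows.

- Section 2 discusses earlier work and the sources of our techniques.
- Section 3 defines the models, the rate distortion function and $\tau$.
- Section 4 gives the lower bound, its achievability, and the necessity of the condition on $\tau$.
- Section 5 identifies the quadratic objective that the optimal compressor minimizes, and gives closed forms for one neuron.

The longer proofs are in the appendices.

## 2 Related work on model compression

The closest work is Gao et al. (2019). Their Theorems 2 and 3 treat linear regression. Their Theorem 4 shows, for one ReLU neuron with Gaussian inputs, that a weight vector obeying two "golden rules" minimizes the squared error within a given class. They also define a KL distortion for classifiers, but do not determine its rate distortion function.

The linear theory has since been developed much further. Lifar et al. (2026) come within 0.255 bit of water-filling at high rate using scalar quantizers. Harbuzova et al. (2026) show that one codebook comes within 0.11 bit of it for all input covariances. Birnick and Saab (2026) extend the water-filling allocation to Kronecker-factored Hessians, and Cavalcanti and Wilson (2026) give a class-aware allocation for softmax layers.

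For nonlinear networks, Isik et al. (2022) bound the output error by an $\ell_1$ error in the weights and study that surrogate. Linder and Zamir (1999) find the rate distortion function of locally quadratic distortions in fixed dimension, as the distortion tends to zero. We know of no earlier matching bounds at fixed distortion for the true output error of nonlinear models under general input distributions.

Our proof draws on three known ideas.

- Typical projections of a high-dimensional vector are nearly Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984). Reeves (2017) proves conditional versions. In these works the direction is Gaussian or uniform on the sphere. Here the direction is the model's input, whose law we cannot choose.
- A little side information weakens correlations (Montanari, 2008; Eldan, 2020; El Alaoui and Montanari, 2022). We use the Gaussian form of this device.
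- A nearly linear posterior mean forces a nearly Gaussian signal. Calmon et al. (2018) give a quantitative statement of this kind.

The new step is to show that a smoothed posterior mean is nearly linear along most input directions.

## 3 Rate distortion theory for nonlinear models

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the Frobenius norm of a matrix or tensor. The weights are $W\sim\mathcal N(0,\Sigma_W)$ in $\mathbb R^m$, with $\Sigma_W\succ0$. The input $X$ is independent of the weights and of their compressed description.

### 3.1 Review of the linear model

For $0\prec C\preceq\Sigma_W$, the *Gaussian compressor with error covariance $C$* is the joint law
$$W=\hat W+N,\qquad \hat W\sim\mathcal N(0,\Sigma_W-C),\qquad N\sim\mathcal N(0,C),$$
with $\hat W$ and $N$ independent. Its rate is
$$\mathsf R(C)=I(W;\hat W)=\tfrac12\log\frac{\det\Sigma_W}{\det C}.$$
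For $f_w(x)=w^Tx$ with squared error and $\Sigma_X=\mathbb E XX^T$, the rate distortion function is
$$R_{\rm lin}(D)=\min\{\mathsf R(C):\operatorname{tr}(\Sigma_XC)\le D\}.$$
The minimizer is $C=\mathrm{WF}_\mu(\Sigma_X)$ for a suitable water level $\mu$, where
$$\mathrm{WF}_\mu(H)=\Sigma_W^{1/2}\min\{1,\mu/\Lambda\}\,\Sigma_W^{1/2},\qquad \Lambda=\Sigma_W^{1/2}H\Sigma_W^{1/2}.$$
The minimum is applied to eigenvalues, with $\mu/0=\infty$. For diagonal covariances this is the weighted water-filling of Gao et al.

### 3.2 Models, distortion and rate

**Models.** We consider
$$f_w(x)=g(A_xw,\,x),$$
where $A_x\in\mathbb R^{k\times m}$. The *head* $g$ takes values in a Euclidean space and is 1-Lipschitz in its first argument. Another Lipschitz constant can be absorbed into $\Sigma_W$, and a mean of $W$ can be absorbed into $g$. We regard $k$ as fixed. Examples include:

1. A network of any depth whose first layer has $k$ neurons. Here $w$ is the first layer and $g$ is the rest.
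2. Logistic regression with $k$ classes.
3. A nonlinear layer $x\mapsto(\sigma(w_i^Tx))_i$ of **any** width, with squared error averaged over outputs. Here the input is $(i,x)$ with $i$ uniform, and $k=1$.
4. An attention head on a bounded number of tokens. Here $w$ is the query-key matrix and $A_xw$ lists the attention scores.

We assume $\Sigma_X=\mathbb E A_X^TA_X\succ0$. After the change of variables $w\mapsto(m\Sigma_X)^{1/2}w$, we may and do assume
$$\mathbb E A_X^TA_X=\mathrm{Id}/m. \tag{1}$$

**Distortion.** Let $\phi$ be a $C^2$ function with $0\preceq\nabla^2\phi\preceq2\,\mathrm{Id}$. The loss for reporting $v$ in place of the output $u$ is
$$\ell(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle .$$
The choice $\phi(u)=|u|^2$ gives squared error. The choice $\phi(u)=\log\sum_ce^{u_c}$ gives $D_{KL}(\mathrm{softmax}(v)\,\|\,\mathrm{softmax}(u))$. These are the regression and KL distortions of Gao et al.

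A compressor produces a message $M$ jointly distributed with $W$. Its distortion is
$$\operatorname{dist}(M)=\inf_{\hat f}\mathbb E\,\ell\big(f_W(X),\hat f(M,X)\big).$$
The infimum is attained by $\hat f=\mathbb E[f_W(X)\mid M,X]$, because $\mathbb E\ell(U,v)=\mathbb E\ell(U,\mathbb EU)+\ell(\mathbb EU,v)$.

**Rate.** As in Gao et al., the rate is the mutual information between the weights and their description.

**Definition 1.** The rate distortion function and its Lagrangian form, for $\beta>0$, are
$$R(D)=\inf_{\operatorname{dist}(M)\le D}I(W;M),\qquad \mathcal L(\beta)=\inf_M\Big\{\frac{I(W;M)}m+\beta\operatorname{dist}(M)\Big\}.$$

The decoder may use any architecture. Gao et al. require it to output a model $f_{\hat W}$, so every lower bound on $R(D)$ also holds for their function. The two functions coincide when $g$ is affine in its first argument, as in logistic regression. Corollary 3 treats their restriction for other heads.

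### 3.3 The input distribution

For a tensor $T\in(\mathbb R^m)^{\otimes3}$, let $A^{\otimes3}T$ be the result of applying $A$ to each of its three indices.

**Definition 2.** Under the normalization (1),
$$\tau=\max_{\|T\|^2\le m}\mathbb E\,\|A_X^{\otimes3}T\|.$$

When $A_x=x^T$, this is the largest value of $\mathbb E|T(X,X,X)|$. For example, $\tau=1$ when $X$ is uniform on the coordinate vectors.

**Proposition 1.** *If $X'$ is an independent copy of $X$, then*
$$\tau^2\le m\,\mathbb E\|A_XA_{X'}^T\|_{\rm op}^3.$$
*If $\mathbb E|A_Xv|^3\le\kappa\,(\mathbb E|A_Xv|^2)^{3/2}$ for all $v$, the right side is at most $\kappa^2m^{-1/2}$, so $\tau\le\kappa m^{-1/4}$.*

The moment condition is invariant under linear changes of the weights. By standard moment comparisons, it holds with bounded $\kappa$ when $A_X$ is linear in a log-concave vector, or is a polynomial of bounded degree in a Gaussian vector. It is preserved by finite mixtures whose weights are bounded below. In Example 3, the first bound has the same value as for one neuron, whatever the width.

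## 4 Lower bound and achievability for rate distortion function

Define the *smoothed model* and the distortion of a Gaussian compressor by
$$f^C_w(x)=\mathbb E_{N\sim\mathcal N(0,C)}f_{w+N}(x),\qquad \mathsf D(C)=\mathbb E\,\ell\big(f_{\hat W+N}(X),f^C_{\hat W}(X)\big).$$
For each input, these are Gaussian integrals in at most $2k$ dimensions. Put
$$R_G(D)=\inf\{\mathbb E\,\mathsf R(C):\mathbb E\,\mathsf D(C)\le D\},\qquad \mathcal L_G(\beta)=\inf_{0\prec C\preceq\Sigma_W}\Big\{\frac{\mathsf R(C)}m+\beta\,\mathsf D(C)\Big\}.$$
The first infimum is over random $C$, which allows time sharing.

### 4.1 Lower bound for nonlinear models

**Theorem 1.** *For all $k$, $K\ge1$ and $\varepsilon>0$ there is $\delta=\delta(k,K,\varepsilon)>0$ with the following property. Suppose*
$$\Sigma_W\preceq K\,\mathrm{Id},\qquad \mathbb E|A_XW|^3\le K, \tag{2}$$
*and $\tau\le\delta$. Then for every head $g$, every loss $\ell$ as above, and every $D$,*
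$$R(D)\ \ge\ R_G(D+\varepsilon)-\varepsilon m .$$

The constant $\delta$ does not depend on the dimension, the head or the input distribution. Corollary 2 removes the first condition in (2).

The proof gives the decoder a very noisy Gaussian observation, at a small cost in rate. Conditionally on that observation, the pre-activations of the original and compressed weights are nearly jointly Gaussian for most inputs. We can then replace the compressor by a Gaussian one with the same conditional means and covariances. Appendix A has the details.

### 4.2 Achievability

**Theorem 2.** *We always have $R(D)\le R_G(D)$. Hence, under the hypotheses of Theorem 1,*
$$\mathcal L_G(\beta)-(1+\beta)\varepsilon\ \le\ \mathcal L(\beta)\ \le\ \mathcal L_G(\beta). \tag{3}$$

*Proof.* Draw $C$ independently of $W$, apply the Gaussian compressor, and send $M=(C,\hat W)$. Then $I(W;M)=\mathbb E\mathsf R(C)$, and the decoder $f^C_{\hat W}$ has distortion $\mathbb E\mathsf D(C)$. This gives both upper bounds. The lower bound in (3) follows from Theorem 1, since $R_G(D)/m+\beta D\ge\mathcal L_G(\beta)$ for all $D$. ∎

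### 4.3 Necessity of the condition on the inputs

**Theorem 3.** *Let $A_x=x^T$ and $\Sigma_W=\mathrm{Id}$, and let $X$ have any distribution on the unit sphere satisfying (1). There are signs $\chi(x)\in\{\pm1\}$ such that the model $f_w(x)=\mathrm{ReLU}(\chi(x)\,w^Tx)$, with squared error, satisfies*
$$\mathcal L_G(\beta)-\mathcal L(\beta)\ \ge\ \frac{\tau^2}{4\pi}-\frac{c_0}{\sqrt\beta}\qquad(\beta\ge2),$$
*where $c_0$ is an absolute constant.*

In this setting (2) holds with $K=2$. Theorems 2 and 3 therefore give a characterization.

**Corollary 1.** *For a sequence of input distributions as in Theorem 3, the following are equivalent:*

1. *$\mathcal L_G(\beta)-\mathcal L(\beta)\to0$ for every $\beta$ and every sequence of heads and losses.*
2. *$\tau\to0$.*

### 4.4 General covariances and fixed architectures

The first condition in (2) fails when a few directions carry much of the variance of the pre-activations. A preliminary description of low rate deals with those directions.

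Let $S=W+\sqrt t\,Z$, with $Z$ standard Gaussian and independent of $W$. Given $S$, the weights are again Gaussian. Let $\mathcal L_G^S$ be the value of $\mathcal L_G$ for this conditional law, with its mean absorbed into the head.

**Corollary 2.** *Let $\Sigma_W\succ0$ be arbitrary, with $\mathbb E|A_XW|^3\le K$. If $t\ge K\ge1$ and $\tau\le\delta(k,t,\varepsilon)$, then*
$$\mathbb E\mathcal L_G^S(\beta)-(1+\beta)\varepsilon\ \le\ \mathcal L(\beta)\ \le\ \mathbb E\mathcal L_G^S(\beta)+\frac K{2t}.$$

Gaussian channels also remain optimal when the decoder must keep the original architecture. An *affine Gaussian compressor* outputs an affine function of $W$ plus independent Gaussian noise. A *mixture* draws the parameters of this map independently of $W$.

**Corollary 3.** *For all $k,K,\varepsilon$ there is $\delta>0$ such that the following holds under (2) and $\tau\le\delta$. For every compressor $\hat W\in\mathbb R^m$ of finite rate with $\mathbb E|A_X\hat W|^3\le K$, some mixture $\hat W^*$ of affine Gaussian compressors satisfies*
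$$I(W;\hat W^*)\le I(W;\hat W)+\varepsilon m,\qquad \mathbb E\ell(f_W(X),f_{\hat W^*}(X))\le\mathbb E\ell(f_W(X),f_{\hat W}(X))+\varepsilon .$$

## 5 Improved objective for model compression

### 5.1 The golden rules at finite rate

Let $J_w(x)$ be the Jacobian of $w\mapsto f_w(x)$. The weight importance matrix of Gao et al. is
$$I_w=\tfrac12\,\mathbb E_X\big[J_w(X)^T\,\nabla^2\phi(f_w(X))\,J_w(X)\big],$$
up to a factor of two in the KL case. Their golden rules ask that the weight error be orthogonal to the compressed weights in this quadratic form, and that it be as small as possible in the same form.

The matrix $I_w$ comes from a Taylor expansion. The next theorem gives its exact replacement at finite rate. With $J^C_w$ the Jacobian of the smoothed model, define
$$I^C=\tfrac12\,\mathbb E_{X,\hat W}\big[J^C_{\hat W}(X)^T\,\nabla^2\phi(f^C_{\hat W}(X))\,J^C_{\hat W}(X)\big].$$

**Theorem 4.** *The infimum defining $\mathcal L_G(\beta)$ is attained, and every minimizer satisfies*
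$$C=\mathrm{WF}_\mu(I^C),\qquad\mu=\frac1{2m\beta}. \tag{4}$$
*The corresponding compressor obeys both golden rules for $I^C$:*

1. *$\mathbb E\,\hat W^TI^C(W-\hat W)=0$.*
2. *It minimizes $\mathbb E(W-\hat W)^TI^C(W-\hat W)$ among all compressors of rate at most $\mathsf R(C)$.*

Equation (4) is a necessary condition. If it has several solutions, one takes the solution with the smallest Lagrangian.

Smoothing can change the allocation of bits. Let $\Sigma_W=\mathrm{Id}$, and let $X$ be uniform on the union of the unit spheres of two orthogonal subspaces of dimension $m/2$. Use squared error, with head $z$ on the first subspace and $|z|$ on the second. Then $I_w=\mathrm{Id}/m$, so water-filling for $I_w$ gives $C=v\,\mathrm{Id}$. For such $C$, the matrix $I^C$ is strictly smaller on the second subspace, and (4) fails for every $v<1$.

### 5.2 Closed form for one neuron

Let $f_w(x)=\sigma(w^Tx)$ for a 1-Lipschitz, possibly vector-valued, function $\sigma$. With $Z_1,Z_2$ independent standard normals, put
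$$U_v=\sigma(\sqrt{1-v}\,Z_1+\sqrt v\,Z_2),\qquad\psi(v)=\mathbb E\,\ell\big(U_v,\mathbb E[U_v\mid Z_1]\big).$$

**Corollary 4.** *Consider a sequence of such models with $\operatorname{tr}\Sigma_W=m$, satisfying (2) for a fixed $K$, and with $\tau\to0$. Assume one of the following:*

*(a) $\sup_{0\preceq B\preceq\mathrm{Id}}\mathbb E|X^TBX-\operatorname{tr}B/m|\to0$;*

*(b) $|X|=1$ and $\Sigma_W=\mathrm{Id}$.*

*Then, for each $\beta$,*
$$\mathcal L(\beta)=\min_{0<v\le1}\Big\{\frac{R_{\rm lin}(v)}m+\beta\psi(v)\Big\}+o(1).$$

In these cases the linear water-filling encoder, with time sharing and a smoothed decoder, is asymptotically optimal for every activation and every loss considered here. For ReLU with squared error, the arc-cosine formula (Cho and Saul, 2009) gives
$$\psi(v)=\frac12-\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi},\qquad\psi'(v)=\frac{\pi-\theta}{2\pi},\qquad\theta=\arccos(1-v). \tag{5}$$

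## 6 Conclusion

Water-filling gives the fundamental limit of compression for a large class of nonlinear models and input distributions, once the weight importance matrix is computed from the smoothed model. For isotropic inputs on the sphere and i.i.d. weights, it does so for all heads exactly when $\tau\to0$.

Three limitations remain. The weights are Gaussian. The number $k$ is fixed, so a wide hidden layer is covered for the distortion of its own output, but not for that of a network built on top of it. Finally, $\delta$ is obtained by compactness, and we give no explicit speed of convergence.

## References

- Birnick, J. and Saab, R. (2026). WaterKron and FlipFlop Hessian: information-theoretically grounded quantization with Kronecker-factored Hessians. arXiv:2609.14706.
- Calmon, F. P., Polyanskiy, Y. and Wu, Y. (2018). Strong data processing inequalities for input constrained additive noise channels. *IEEE Trans. Inf. Theory*.
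- Cavalcanti, J. V. and Wilson, A. C. (2026). SoftWater: class-aware rate allocation for softmax quantization. arXiv:2608.12026.
- Cho, Y. and Saul, L. (2009). Kernel methods for deep learning. *NeurIPS*.
- Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*.
- Gao, W., Liu, Y.-H., Wang, C. and Oh, S. (2019). Rate distortion for model compression: from theory to practice. *ICML*. arXiv:1810.06401.
- Harbuzova, A., Ordentlich, O. and Polyanskiy, Y. (2026). Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.
- Isik, B., Weissman, T. and No, A. (2022). An information-theoretic justification for model pruning. *AISTATS*. arXiv:2102.08329.
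- Lifar, E., Savkin, S., Ordentlich, O. and Polyanskiy, Y. (2026). WaterSIC: information-theoretically (near) optimal linear layer quantization. arXiv:2603.04956.
- Linder, T. and Zamir, R. (1999). High-resolution source coding for non-difference distortion measures: the rate-distortion function. *IEEE Trans. Inf. Theory*.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. *ISIT*.
- Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*

## Appendix A: Lower bound for rate distortion function

Write $\mathcal W_2$ for the quadratic Wasserstein distance. For a law $P$, let $P^G$ be the Gaussian law, possibly degenerate, with the same mean and covariance. We use three standard facts.

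- **(F1)** The Gaussian law maximizes differential entropy for a given covariance. Consequently $I(V;V+\sqrt sZ)\le\mathbb E|V|^2/(2s)$ for independent standard Gaussian $Z$. Also $D_{KL}(P^G\|\gamma)\le D_{KL}(P\|\gamma)$ for every nondegenerate Gaussian $\gamma$.
- **(F2)** If $\gamma=\mathcal N(0,\Sigma)$, then $\mathcal W_2^2(P,\gamma)\le2\|\Sigma\|_{\rm op}D_{KL}(P\|\gamma)$ (Talagrand, 1996).
- **(F3)** $\mathcal W_2^2$ is jointly convex. Between nondegenerate Gaussians it is attained by an invertible affine map.

Both partial gradients of $\ell(u,v)$ have norm at most $2|u-v|$. Integrating along a segment gives
$$|\ell(u,v)-\ell(u',v')|\le2(|u-v|+\rho)\rho,\qquad\rho=|u-u'|+|v-v'|. \tag{6}$$

### A.1 A conditional central limit theorem

**Lemma 1.** *For all $B\ge1$ and $\varepsilon>0$ there is $\eta>0$ with the following property. Let $P$ be a law on $\mathbb R$ with second moment at most $B$, and let $s\in[1,B]$. Let*
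$$P_t(du)\propto e^{-(t-u)^2/(2s)}P(du),$$
*and let $p(t)$ be the mean of $P_t$. If some $q\in C^2[-1,1]$ satisfies*
$$\int_{-1}^1(|p-q|+|q''|)\,dt\le\eta,$$
*then $\mathcal W_2(P_t,P_t^G)\le\varepsilon$ for all $|t|\le B$.*

**Lemma 2.** *For all $r\in\mathbb N$, $K\ge1$, $s_0\ge1$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Let $V\in\mathbb R^n$ and $F\in\mathbb R^{r\times n}$ be independent, with $n\le Km$ and*
$$\mathbb EF^TF=\frac{\mathrm{Id}}m,\qquad\mathbb E|FV|^3\le K,\qquad\mathbb E\|F^{\otimes3}T\|\le\frac{\delta\|T\|}{\sqrt m}\quad\text{for all }T.$$
*Let $Z$ be an independent standard Gaussian vector. Then for some $s\in[s_0,s_0+1]$, the conditional law $\nu$ of $FV$ given $F$ and $Y=V+\sqrt sZ$ satisfies*
$$\mathbb E\,\mathcal W_2^2(\nu,\nu^G)\le\varepsilon.$$

#### A.1.1 Proof of Lemma 1

Suppose there are counterexamples $(P^j,s_j,q_j,t_j)$ with $\eta_j\to0$. Pass to a subsequence along which $P^j\to P$ weakly, $s_j\to s$ and $t_j\to t_\infty$.

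Let $t'_j\to t$, and let $h$ be continuous with polynomial growth. The functions $h(u)e^{-(t'_j-u)^2/(2s_j)}$ converge uniformly to a bounded continuous function. Hence $P^j_{t'_j}\to P_t$ weakly and with second moments, that is, in $\mathcal W_2$. In particular $p_j\to p$ uniformly on $[-1,1]$.

On this interval, $q_j$ differs from its tangent line at $0$ by at most $\eta_j$. So $p_j$ is within $3\eta_j$ of an affine function in $L^1[-1,1]$. The affine functions form a closed subspace, so $p$ is affine on $[-1,1]$.

Now
$$p(t)=s\,\frac d{dt}\log\int e^{tu/s}P_0(du).$$
The log-Laplace transform of $P_0$ is therefore a polynomial of degree at most two near the origin. Thus $P_0$ is Gaussian, and so is its exponential tilt $P_{t_\infty}$. Since $Q\mapsto Q^G$ is continuous in $\mathcal W_2$, we get $\mathcal W_2(P^j_{t_j},(P^j_{t_j})^G)\to0$, a contradiction. ∎

#### A.1.2 Proof of Lemma 2

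Assume $\delta\le1$. Limits below are as $\delta\to0$ with $r,K,s_0$ fixed, uniformly over all other data. Note that $\mathbb E|V|^2=m\,\mathbb E|FV|^2\le Km$.

**Step 1: a smooth approximation of the posterior mean.** Let $(Y_s)$ be $V$ plus an independent standard Brownian motion. Put
$$b_s(y)=\mathbb E[V\mid Y_s=y],\qquad \mathrm{mmse}(s)=\mathbb E|V-b_s(Y_s)|^2\in[0,Km].$$
Let $h=1/\lceil\delta^{-2/3}\rceil$, and split $[s_0,s_0+1]$ into intervals of length $h$. One of them, $[s,s+h]$, satisfies
$$\mathbb E|b_s(Y_s)-b_{s+h}(Y_{s+h})|^2=\mathrm{mmse}(s+h)-\mathrm{mmse}(s)\le Kmh.$$
The equality uses the Markov chain $V\to Y_s\to Y_{s+h}$.

Fix this $s$, write $Y=Y_s=V+\sqrt sZ$ and $b=b_s$, and define
$$\tilde b(y)=\mathbb E\,b_{s+h}(y+\sqrt h\,Z')$$
with $Z'$ standard Gaussian. Since $\tilde b(Y)=\mathbb E[b_{s+h}(Y_{s+h})\mid Y]$, Jensen's inequality gives
$$\mathbb E|b(Y)-\tilde b(Y)|^2\le Kmh. \tag{7}$$

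The likelihood of $y$ decreases with $|V-y|$, so $\mathbb E[|V-y|^2\mid Y_{s+h}=y]\le\mathbb E|V-y|^2$. Thus $b_{s+h}$ grows at most linearly. It follows that $\tilde b$ is smooth, with
$$\partial_j\partial_l\tilde b_i(y)=h^{-1}\,\mathbb E\big[b_{s+h,i}(y+\sqrt hZ')\,(Z'_jZ'_l-\mathbf 1_{j=l})\big].$$
The variables $Z'_jZ'_l$ for $j<l$, together with $((Z'_j)^2-1)/\sqrt2$, are orthonormal. Applying Bessel's inequality for each $i$ and summing bounds the third-order tensor $\nabla^2\tilde b$:
$$\mathbb E\|\nabla^2\tilde b(Y)\|^2\le2h^{-2}\,\mathbb E|b_{s+h}(Y_{s+h})|^2\le2Kmh^{-2}. \tag{8}$$

**Step 2: small curvature along the input directions.** Let $\xi$ be uniform on the unit sphere of $\mathbb R^r$, independent of everything else, and put $a=F^T\xi$. For every vector $v$ and tensor $T$,
$$\mathbb E\langle a,v\rangle^2\le|v|^2/m,\qquad |T(a,a,a)|\le\|F^{\otimes3}T\|.$$
The pair $(F,\xi)$ is independent of $Y$. Hence (7) and (8) give
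$$\mathbb E|\langle a,b(Y)-\tilde b(Y)\rangle|+\mathbb E|\nabla^2\tilde b(Y)(a,a,a)|\le\sqrt{Kh}+\frac{\sqrt{2K}\,\delta}h\le4\sqrt K\,\delta^{1/3}. \tag{9}$$

**Step 3: one-dimensional projections.** Let $\nu_\xi$ be the image of $\nu$ under $z\mapsto\langle\xi,z\rangle$. This is the law of $\langle a,V\rangle$ given $(F,\xi,Y)$. Put $\Delta=\mathcal W_2(\nu_\xi,\nu_\xi^G)$. We claim that $\mathbb E\Delta\to0$.

The independent coupling gives $\Delta^2\le2\operatorname{Var}(\nu_\xi)$. Using $\langle a,Y\rangle$ as an estimator of $\langle a,V\rangle$, and $\mathbb E|a|^2\le n/m\le K$, we obtain
$$\mathbb E[\Delta^2\mid a]\le2s|a|^2,\qquad\mathbb E\Delta^2\le2sK. \tag{10}$$

When $a\ne0$, define
$$e=a/|a|,\qquad U=\langle e,V\rangle,\qquad Y_\parallel=\langle e,Y\rangle,\qquad Y_\perp=Y-Y_\parallel e,$$
and let $\mathcal G$ be generated by $(F,\xi,Y_\perp)$. Then $Y_\parallel=U+\sqrt s\,\langle e,Z\rangle$, and $\langle e,Z\rangle$ is a standard normal independent of $(U,\mathcal G)$.

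Let $P$ be the law of $U$ given $\mathcal G$, and use the notation of Lemma 1. Bayes' formula gives
$$p(t)=\langle e,b(Y_\perp+te)\rangle,\qquad\Delta=|a|\,\mathcal W_2(P_{Y_\parallel},P_{Y_\parallel}^G).$$
Set $q(t)=\langle e,\tilde b(Y_\perp+te)\rangle$, so that $q''(t)=\nabla^2\tilde b(Y_\perp+te)(e,e,e)$.

Fix $B\ge s_0+1$, and consider the $\mathcal G$-measurable event
$$\mathcal E=\{B^{-1}\le|a|\le B,\ \ \mathbb E[U^2\mid\mathcal G]\le B^3\}.$$
On $\mathcal E$ we have $P(|U|\le\sqrt{2B^3})\ge1/2$. So the density of $Y_\parallel$ given $\mathcal G$ is at least some constant $c_B>0$ throughout $[-1,1]$. By (9),
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{-1}^1(|p-q|+|q''|)\,dt\Big]\le c_B^{-1}B^3\cdot4\sqrt K\,\delta^{1/3}\to0.$$
Let $\mathcal E'=\mathcal E\cap\{|Y_\parallel|\le B^3\}$. Markov's inequality and Lemma 1, with $B^3$ in place of $B$, show that $\Delta\mathbf 1_{\mathcal E'}\to0$ in probability. By (10), the convergence also holds in mean.

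It remains to treat the complement of $\mathcal E'$. By (10), the event $|a|<1/B$ contributes at most $\sqrt{2s}/B$ to $\mathbb E\Delta$. The rest of the complement has probability at most
$$\mathbb P(|a|>B)+\mathbb P\big(\mathbb E[\langle a,V\rangle^2\mid\mathcal G]>B\big)+\mathbb P(\mathcal E\setminus\mathcal E')\le\frac K{B^2}+\frac KB+\frac{B^3+s}{B^6}.$$
By Cauchy–Schwarz and (10), it contributes $O(B^{-1/2})$. Letting $\delta\to0$ and then $B\to\infty$ proves the claim.

**Step 4: the joint law.** The laws on $\mathbb R^r$ with third absolute moment at most $B$ form a $\mathcal W_2$-compact set. On this set, the functions
$$Q\mapsto\mathbb E_\xi\mathcal W_2(Q_\xi,Q_\xi^G)\qquad\text{and}\qquad Q\mapsto\mathcal W_2(Q,Q^G)$$
are continuous. If the first vanishes, the characteristic functions of $Q$ and $Q^G$ agree almost everywhere, so the second vanishes too. By compactness, the second is uniformly small where the first is small enough.

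The law $\nu$ lies in this set with probability at least $1-K/B$. Step 3 therefore gives $\mathcal W_2(\nu,\nu^G)\to0$ in probability. Finally, $\mathcal W_2^2(\nu,\nu^G)\le2\int|z|^2d\nu$, so $\mathbb E\mathcal W_2^3(\nu,\nu^G)\le2^{3/2}K$. Uniform integrability yields $\mathbb E\mathcal W_2^2(\nu,\nu^G)\to0$. ∎

### A.2 Replacing a compressor by a Gaussian one

For $L\in\mathbb N$, let $F_x=\mathrm{Id}_{L+1}\otimes A_x$. This matrix applies $A_x$ to each of $L+1$ weight vectors.

**Lemma 3.** *For all $k,K,L$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds under (2) and $\tau\le\delta$. Let $\hat W=(\hat W^1,\dots,\hat W^L)$ satisfy $I(W;\hat W)<\infty$ and $\mathbb E|A_X\hat W^l|^3\le K$ for each $l$. Then there is a triple $(S,W^*,\hat W^*)$, independent of $X$, such that:*

1. *$W^*\sim\mathcal N(0,\Sigma_W)$ is independent of $S$, and $(W^*,\hat W^*)$ is jointly Gaussian given $S$.*
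2. *$I(W^*;\hat W^*\mid S)\le I(W;\hat W)+\varepsilon m$.*
3. *If $Q_x$ and $Q_x^*$ are the laws of $F_x(W,\hat W)$ and $F_x(W^*,\hat W^*)$, then $\mathbb E\mathcal W_2^2(Q_X,Q_X^*)\le\varepsilon$.*

*Proof.* Put $V=(W,\hat W)$ and $K'=(L+1)^{3/2}K$. Then $\mathbb EF_X^TF_X=\mathrm{Id}/m$ and $\mathbb E|F_XV|^3\le K'$. Splitting a tensor $T$ into $(L+1)^3$ blocks and using Cauchy–Schwarz gives
$$\mathbb E\|F_X^{\otimes3}T\|\le(L+1)^{3/2}\,\tau\,\|T\|/\sqrt m .$$
So Lemma 2 applies when $\tau$ is small enough. Use it with constant $K'$, accuracy $\varepsilon/4$ and $s_0=\max\{1,4KK'/\varepsilon\}$, and let $S$ be the resulting observation of $V$. By (F1),
$$I(V;S)\le\frac{K'm}{2s_0}\le\frac{\varepsilon m}{8K}. \tag{11}$$

Given $S$, draw $(W',\hat W^*)$ from the Gaussian law with the conditional mean and covariance of $V$. Let $\gamma=\mathcal N(0,\Sigma_W)$. By (F1),
$$\mathbb E\,D_{KL}(P_{W'|S}\|\gamma)\le\mathbb E\,D_{KL}(P_{W|S}\|\gamma)=I(W;S)\le I(V;S).$$
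In particular, $P_{W'|S}$ is almost surely nondegenerate. Let $W^*$ be the image of $W'$ under the optimal affine map from $P_{W'|S}$ to $\gamma$. This gives property 1.

By (1), (F2) and (11),
$$\mathbb E|A_X(W^*-W')|^2=\frac{\mathbb E|W^*-W'|^2}m\le\frac\varepsilon4 .$$
By Lemma 2 and the convexity in (F3), the mean squared distance between $Q_X$ and the law of $F_X(W',\hat W^*)$ given $X$ is at most $\varepsilon/4$. The triangle inequality gives property 3.

For property 2, let $\Gamma_S$ be the error covariance of the best affine predictor of $W$ from $\hat W$, conditionally on $S$. It depends only on conditional first and second moments, so it is the same for $(W',\hat W^*)$. The map from $W'$ to $W^*$ is invertible, and therefore
$$I(W^*;\hat W^*\mid S)=\tfrac12\mathbb E\log\det\operatorname{Cov}(W\mid S)-\tfrac12\mathbb E\log\det\Gamma_S.$$
By concavity, the first term is at most $\frac12\log\det\Sigma_W$. By (F1), the conditional differential entropy of $W$ given $(\hat W,S)$ is at most $\frac12\mathbb E\log\det(2\pi e\,\Gamma_S)$. Hence
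$$I(W^*;\hat W^*\mid S)\le I(W;\hat W,S)=I(W;\hat W)+I(W;S\mid\hat W)\le I(W;\hat W)+I(V;S).$$
Now apply (11). ∎

### A.3 Proof of Theorem 1

Let $M$ be a message of finite rate with $\operatorname{dist}(M)\le D$. Draw $\hat W^1,\dots,\hat W^L$ so that $W,\hat W^1,\dots,\hat W^L$ are i.i.d. given $M$. Each $\hat W^l$ has the law of $W$, so the moment condition of Lemma 3 holds. By data processing, $I(W;\hat W)\le I(W;M)$.

Put
$$u=f_W(X),\qquad v=\mathbb E[u\mid M,X],\qquad\bar v=\frac1L\sum_{l=1}^Lf_{\hat W^l}(X).$$
Since $g$ is 1-Lipschitz,
$$\mathbb E|u-v|^2\le\mathbb E|u-g(0,X)|^2\le\mathbb E|A_XW|^2\le K.$$
By conditional independence, $\mathbb E|\bar v-v|^2\le K/L$ and $\mathbb E|u-\bar v|^2\le2K$. Inequality (6) then gives
$$\mathbb E\ell(u,\bar v)\le D+4K/\sqrt L.$$

Apply Lemma 3 with accuracy $\varepsilon'$, and define $u^*,\bar v^*$ from $(W^*,\hat W^*)$ in the same way. For each input $x$, couple $Q_x$ and $Q_x^*$ optimally. Under these couplings, $\rho=|u-u^*|+|\bar v-\bar v^*|$ satisfies $\mathbb E\rho^2\le2\varepsilon'$. Using (6) again,
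$$\mathbb E\ell(u^*,\bar v^*)\le D+4K/\sqrt L+4\sqrt{K\varepsilon'}+4\varepsilon'.$$
Choose $L$ and $\varepsilon'\le\varepsilon$, depending only on $K$ and $\varepsilon$, so that the right side is at most $D+\varepsilon$. Lemma 3 then determines $\delta$.

Given $S$, the pair $(W^*,\hat W^*)$ is Gaussian. Hence $C_S=\operatorname{Cov}(W^*\mid\hat W^*,S)$ depends only on $S$. Moreover, $W^*$ and its posterior mean form the Gaussian compressor with error covariance $C_S$. Its smoothed model is the best decoder based on $\hat W^*$, and $\bar v^*$ is one such decoder. Therefore
$$\mathbb E\,\mathsf D(C_S)\le D+\varepsilon,\qquad\mathbb E\,\mathsf R(C_S)=I(W^*;\hat W^*\mid S)\le I(W;M)+\varepsilon m.$$
Thus $R_G(D+\varepsilon)\le I(W;M)+\varepsilon m$. Taking the infimum over $M$ proves the theorem. ∎

### A.4 Proofs of Corollaries 2 and 3

*Corollary 2.* Given $S$, the covariance of $W$ is at most $t\,\mathrm{Id}$ and at most $\Sigma_W$. By Jensen's inequality, the centered conditional law satisfies (2) with $t$ in place of $K$. The shifted head $g(z+A_x\mathbb E[W\mid S],x)$ is still 1-Lipschitz, and $\tau$ is unchanged.

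For any message $M$, generate $S$ conditionally independently of $M$ given $W$. Then $I(W;M)\ge I(W;M\mid S)$ and $\operatorname{dist}(M)\ge\operatorname{dist}(M,S)$. Applying (3) conditionally on $S$ gives the lower bound.

For the upper bound, send $S$ and then use a nearly optimal Gaussian compressor for the conditional law. The extra rate is $I(W;S)\le\operatorname{tr}\Sigma_W/(2t)\le Km/(2t)$. ∎

*Corollary 3.* Apply Lemma 3 with $L=1$ and accuracy $\varepsilon'\le\varepsilon$. By property 1, the result is a mixture of affine Gaussian compressors. Since $S$ is independent of $W^*$, we have $I(W^*;\hat W^*)\le I(W^*;\hat W^*\mid S)$. Also $\mathbb E|f_W(X)-f_{\hat W}(X)|^2\le4K$. Property 3 and (6) show that the distortion changes by at most $4\sqrt{2K\varepsilon'}+4\varepsilon'$, which is at most $\varepsilon$ for small $\varepsilon'$. ∎

### A.5 Proof of Proposition 1

Let $\Xi_x$ be the unit tensor in the direction of $A_x^{\otimes3}T$, or zero if that tensor vanishes. Then
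$$\mathbb E\|A_X^{\otimes3}T\|=\big\langle T,\mathbb E(A_X^T)^{\otimes3}\Xi_X\big\rangle,$$
and
$$\big\|\mathbb E(A_X^T)^{\otimes3}\Xi_X\big\|^2=\mathbb E\big\langle\Xi_X,(A_XA_{X'}^T)^{\otimes3}\Xi_{X'}\big\rangle\le\mathbb E\|A_XA_{X'}^T\|_{\rm op}^3.$$
Cauchy–Schwarz gives the first claim.

Under the moment condition, Minkowski's inequality in $L^{3/2}$, applied to the columns of a fixed matrix $B$, gives
$$\mathbb E\|A_XB\|^3\le\kappa m^{-3/2}\|B\|^3.$$
With $B=\mathrm{Id}$ this reads $\mathbb E\|A_X\|^3\le\kappa$. With $B=A_{X'}^T$ it then gives $\mathbb E\|A_XA_{X'}^T\|^3\le\kappa^2m^{-3/2}$. ∎

## Appendix B: Proofs for the improved objective

### B.1 Proof of Theorem 4

Let $C,C'$ be feasible, and put $H=C'-C$ and $C_t=C+tH$. Fix $x$, and let $G_t(w)=f_w^{C_t}(x)$ and $\hat W_t\sim\mathcal N(0,\Sigma_W-C_t)$. The distortion at $x$ equals
$$\mathbb E\phi(f_W(x))-\mathbb E\phi(G_t(\hat W_t)).$$

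Write $\partial_H=\frac12\sum_{i,j}H_{ij}\partial_i\partial_j$. Since $C_t\succ0$, the function $G_t$ is smooth with bounded first and second derivatives, and $\partial_tG_t=\partial_HG_t$. For $0<t<1$, Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\phi(G_t(\hat W_t))=\mathbb E\big[\langle\nabla\phi(G_t),\partial_HG_t\rangle-\partial_H(\phi\circ G_t)\big]=-\tfrac12\operatorname{tr}\Big(H\,\mathbb E\big[J^T\nabla^2\phi(G_t)J\big]\Big).$$
Here $J$ is the Jacobian of $G_t$, and all functions are evaluated at $\hat W_t$.

Since $|Jv|\le|A_xv|$ for all $v$, we may integrate over $t$ and $X$ to get
$$\mathsf D(C_t)-\mathsf D(C)=\int_0^t\operatorname{tr}(HI^{C_u})\,du. \tag{12}$$
The integrand is continuous by dominated convergence, and $0\preceq I^{C_u}\preceq\mathrm{Id}/m$. In particular $\mathsf D$ is continuous. It is nonnegative, and $\mathsf R(C)\to\infty$ as $C$ becomes singular, so a minimizer $C$ exists.

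By (12), first-order optimality says that
$$\operatorname{tr}\Big[\Big(\beta I^C-\frac{C^{-1}}{2m}\Big)(C'-C)\Big]\ge0\quad\text{for all feasible }C'.$$
Since $\mathsf R$ is convex, $C$ minimizes
$$C'\mapsto\mathsf R(C')/m+\beta\operatorname{tr}(I^CC'). \tag{13}$$

Put $B=\Sigma_W^{-1/2}C'\Sigma_W^{-1/2}$, and work in an eigenbasis of $\Sigma_W^{1/2}I^C\Sigma_W^{1/2}$, with eigenvalues $\lambda_i$. The objective becomes
$$-\frac1{2m}\log\det B+\beta\sum_i\lambda_iB_{ii},\qquad0\prec B\preceq\mathrm{Id}.$$
By Hadamard's inequality the minimizer is diagonal, and scalar minimization gives $B_{ii}=\min\{1,\mu/\lambda_i\}$. This is (4).

The first golden rule holds because $N$ is centered and independent of $\hat W$. For the second, let $\hat W'$ have rate at most $\mathsf R(C)$, and put $C'=\mathbb E\operatorname{Cov}(W\mid\hat W')\preceq\Sigma_W$. By (F1), $\mathsf R(C')\le I(W;\hat W')\le\mathsf R(C)$. The quadratic error of $\hat W'$ is at least $\operatorname{tr}(I^CC')$, and minimality in (13) gives $\operatorname{tr}(I^CC')\ge\operatorname{tr}(I^CC)$. ∎

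### B.2 Proof of Corollary 4

By (3), it suffices to evaluate $\mathcal L_G$.

(a) Put $v=\operatorname{tr}C/m$. Given $X$, the variables $X^T\hat W$ and $X^TN$ are independent centered normals, with variances $X^T(\Sigma_W-C)X$ and $X^TCX$. By assumption, these variances differ from $1-v$ and $v$ by $o(1)$ in mean, uniformly in $C$.

Couple the normals by rescaling, and use $(\sqrt a-\sqrt b)^2\le|a-b|$. The output and its conditional mean each change by $o(1)$ in $L^2$. By (6), $\mathsf D(C)=\psi(v)+o(1)$ uniformly in $C$. The least value of $\mathsf R(C)$ for a given $v$ is $R_{\rm lin}(v)$, which proves the claim.

(b) Here $\mathsf D(C)=\mathbb E\psi(X^TCX)$. By (1) and Jensen's inequality in an eigenbasis of $C$,
$$\mathsf R(C)/m=-\tfrac12\mathbb E\,X^T(\log C)X\ge-\tfrac12\mathbb E\log(X^TCX).$$
Equality holds for $C=v\,\mathrm{Id}$. Therefore
$$\mathcal L_G(\beta)=\min_{0<v\le1}\big\{-\tfrac12\log v+\beta\psi(v)\big\}. \tag{14}$$
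This identity holds for every value of $\tau$. Since $R_{\rm lin}(v)=-\frac m2\log v$, the claim follows. ∎

## Appendix C: Proof of Theorem 3

All implied constants in this appendix are absolute.

Let $T$ attain the maximum in Definition 2, and let $\chi(x)$ be the sign of $T(x,x,x)$, taken to be $1$ at zero. Replace $X$ by $\chi(X)X$. This preserves (1), turns the model into $\mathrm{ReLU}(w^TX)$, and gives $\mathbb E\,T(X,X,X)=\tau$.

**Gaussian compressors.** By (5), $\psi'(v)\ge1/4$ and $\psi(v)=v/2-O(v^{3/2})$. The objective in (14) is thus increasing for $v>2/\beta$. For $v\le2/\beta$ it is at least $-\frac12\log v+\beta v/2-O(\beta^{-1/2})$. Hence
$$\mathcal L_G(\beta)\ge\tfrac12\log\beta+\tfrac12-O(\beta^{-1/2}). \tag{15}$$

**Fluctuations of the weight importance matrix.** Define
$$H_w=m\,\mathbb E_X[\operatorname{sgn}(w^TX)\,XX^T],\qquad\alpha=\mathbb E\|H_W\|^2/m.$$
Then $-\mathrm{Id}\preceq H_w\preceq\mathrm{Id}$ and $\mathbb EH_W=0$. For almost every $w$,
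$$\mathbb E_X[\mathbf 1_{w^TX>0}\,XX^T]=\frac{\mathrm{Id}+H_w}{2m}. \tag{16}$$
For a unit vector $x$, we have $\mathbb E[\operatorname{sgn}(W^Tx)W]=\sqrt{2/\pi}\,x$. It follows that
$$\mathbb E\langle H_W,T(W,\cdot,\cdot)\rangle=m\sqrt{2/\pi}\,\tau.$$
Since $\mathbb E\|T(W,\cdot,\cdot)\|^2=\|T\|^2\le m$, Cauchy–Schwarz gives
$$\alpha\ge2\tau^2/\pi. \tag{17}$$

**A better compressor.** Following the idea of Linder and Zamir (1999), we let the noise covariance depend on the weights:
$$\hat W=W+\beta^{-1/2}(\mathrm{Id}-H_W/2)^{1/2}Z,$$
where $Z$ is an independent standard Gaussian vector. The covariance of $\hat W$ is $(1+1/\beta)\mathrm{Id}$. Use (F1), the identity $\mathbb EH_W=0$, and the inequality $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. They give
$$\frac{I(W;\hat W)}m\le\frac12\log(1+\beta)-\frac1{2m}\mathbb E\log\det(\mathrm{Id}-H_W/2)\le\frac12\log(1+\beta)+\frac\alpha8 .$$

Decode by $\mathrm{ReLU}(\hat W^TX)$, and let $U=W^TX$, which is standard normal. Then $\hat W^TX=U+\sqrt v\,G$, where $G$ is a standard normal independent of $(W,X)$ and
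$$v=X^T(\mathrm{Id}-H_W/2)X/\beta\le2/\beta.$$
When $U\le0$, the squared error is at most $(2/\beta)G^2\,\mathbf 1\{|U|\le\sqrt{2/\beta}\,|G|\}$, whose mean is $O(\beta^{-3/2})$. When $U>0$, it is at most $vG^2$, and (16) gives
$$\beta\,\mathbb E[v\mathbf 1_{U>0}]=\frac1{2m}\mathbb E\operatorname{tr}\big[(\mathrm{Id}-H_W/2)(\mathrm{Id}+H_W)\big]=\frac12-\frac\alpha4 .$$
Adding the rate and distortion terms,
$$\mathcal L(\beta)\le\tfrac12\log\beta+\tfrac12-\frac\alpha8+O(\beta^{-1/2}).$$
Together with (15) and (17), this proves the theorem. ∎
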